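# Simplifying the Analysis of Randomized RL with Preference-based Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Sun (2024) proved that the randomized algorithm PR-LSVI learns linear MDPs from trajectory comparisons with a near-optimal tradeoff between regret and query complexity. We give a self-contained proof of their theorem, for the same algorithm, in three lemmas. The main step uses only the nonnegativity of the regret and the mean of the positive part of a shifted Gaussian. It replaces the usual argument that conditions on optimism and compares with a worst-case perturbation. The proof recovers the leading regret terms, lowers the $T$-independent term, and improves the query bound from $\tilde O(d^4\gamma^4/\epsilon^2)$ to $\tilde O(d^2\gamma^2/\epsilon^2)$. We also make two corrections to the way the link function enters the statement, and we show that the theorem is false without either one.

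## 1 Introduction

Reinforcement learning from human feedback (RLHF) replaces numerical rewards by comparisons between trajectories. A learner in this setting pays in regret, in computation, and in the number of comparisons it requests. Wu and Sun (2024) showed that one algorithm, PR-LSVI, controls all three costs in linear MDPs. It perturbs a maximum likelihood reward estimate and a least-squares value iteration with Gaussian noise, and it asks for a label only when the comparison is uncertain.

The algorithm is short, but its analysis takes fifteen lemmas. It also imports a bracketing bound for maximum likelihood, a self-normalized inequality, and Freedman's inequality. The central difficulty is that the perturbed value function is optimistic only some of the time. To handle the other rounds, the original proof builds a second value function from the least favorable noise and compares it with a resampled value function conditioned on optimism.

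In this work, *we prove the theorem using only the value function that the algorithm computes*. Our contributions are the following.

1. We reduce each round to a scalar inequality $\Delta+y\le W$. Here $\Delta$ is the regret, $W$ is the uncertainty of the policies played, and $y$ is a Gaussian whose mean is one standard deviation below zero. Since $\Delta,W\ge0$, we also have $y_+\le W$. A fixed linear combination of these two inequalities bounds the regret.

2. We obtain both confidence bounds from one Chernoff bound over a net. Writing the truncation rule as one Lipschitz formula removes all case distinctions.

3. We compute the query statistic exactly. The resulting query bound is smaller and holds on every run.

The theorem cannot be proved exactly as printed. The derivative bounds on the link function must hold wherever the likelihood evaluates it, and for some links the constant $\kappa$ must be enlarged, at most to its square. Appendix A gives a counterexample for each point. The second change does not affect the two links that Wu and Sun give as examples. Their separate Bayesian result for Thompson sampling is outside the scope of this paper.

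## 2 Comparison to prior work

**RL with preference-based feedback.** The algorithm and the theorem are due to Wu and Sun (2024), as is the idea of subtracting the reward error of the previous policy. We know of no other proof of their theorem. Schlaginhaufen et al. (2025) analyze a related method that leaves the transitions to an RL oracle, using constant-probability optimism. Pavlovic et al. (2026) treat kernel MDPs with an algorithm that uses deterministic transition bonuses.

**Analyses of randomized exploration.** The standard approach shows that a draw is optimistic with constant probability and charges the remaining rounds to such draws (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017; Russo, 2019). Zanette et al. (2020) carry this out for linear MDPs, and Wu and Sun follow them. We keep two ingredients of these last two papers. One is the unrolling of the Bellman equation along the played and the optimal policies, with truncation weights that do not depend on the current noise. The other is the backward induction that bounds the value estimates.

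Several works shorten the analysis by changing the algorithm. Xiong et al. (2022) use a single random seed in tabular MDPs, and Cassel et al. (2024) maximize over an ensemble. Closest in spirit to our argument is the work of Kitamura et al. (2026) on linear bandits. They take the absolute value of the perturbation, so that a Gaussian first moment yields optimism in expectation. Our positive part appears only in the proof. Abeille et al. (2025) avoid optimism under curvature conditions on the action set, which are not available here.

**Confidence bounds.** The exponential-moment method is classical for maximum likelihood (van de Geer, 2000; Zhang, 2006; Agarwal et al., 2020) and for least squares (Russo and Van Roy, 2013). Covering value functions through their parameters follows Jin et al. (2020), and the potential argument follows Abbasi-Yadkori et al. (2011). We prove the versions we need.

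## 3 Preliminary

**Notations.** We write $y_+=\max\{y,0\}$ and $\|x\|_A^2=x^\top Ax$. Unmarked norms are Euclidean for vectors and Frobenius for matrices. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithmic factor $L$ defined in Appendix B.1.

We consider an MDP with horizon $H$, fixed initial state $s_1$, transition kernel $P$, and reward $r^\star\in[0,1]$. The value functions of a policy $\pi$ are $Q^\pi_h$ and $V_h^\pi$, and $\pi^\star$ is an optimal policy.

**Assumption 1 (Linear MDP).** For a known feature map $\phi$ into $\mathbb R^d$, we have $P(s'\mid s,a)=\phi(s,a)^\top\mu(s')$ and $r^\star(s,a)=\phi(s,a)^\top\theta^\star$. Here $\|\phi(s,a)\|\le1$, $\int\|\mu(s)\|\,ds\le\sqrt d$, and $\theta^\star\in\Theta_B=\{\theta:\|\theta\|\le B\}$. Every trajectory $\tau$ satisfies $\|\phi(\tau)\|\le1$, where $\phi(\tau)=\sum_h\phi(s_h,a_h)$.

For bounded $V$, let $\theta[V]=\int V(s)\mu(s)\,ds$. Then $PV=\phi^\top\theta[V]$ and $\|\theta[V]\|\le\sqrt d\,\|V\|_\infty$.

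In round $t=1,\dots,T$, the learner runs policies $\pi_t^0,\pi_t^1$ and observes trajectories $\tau_t^0,\tau_t^1$. It then decides whether to query, which we record by $Z_t\in\{0,1\}$. A query returns $o_t\in\{\pm1\}$ with

$$\Pr(o_t=o)=\Phi(o\,x_{t,0}^\top\theta^\star),\qquad x_{t,0}=\phi(\tau_t^0)-\phi(\tau_t^1).$$

The link $\Phi:\mathbb R\to[0,1]$ is increasing and satisfies $\Phi(u)+\Phi(-u)=1$.

**Assumption 2 (Link function).** Let $J$ be an interval containing $(\phi(\tau)-\phi(\tau'))^\top\theta$ for all trajectories $\tau,\tau'$ and all $\theta\in\Theta_B$. On $J$, the link is differentiable and $\kappa^{-1}\le\Phi'\le\bar\kappa^{-1}$.

The information carried by a label is governed by

$$\kappa_\star=\max\Big\{1,\ \kappa,\ \sup_J\frac{\Phi(1-\Phi)}{(\Phi')^2}\Big\}\le\max\{1,\kappa^2\}.$$

**Example.** For the Bradley–Terry–Luce (BTL) link, $\Phi'=\Phi(1-\Phi)$, so $\kappa_\star=\kappa$. For $\Phi(u)=(1+u)/2$ on $[-1,1]$, we have $\kappa_\star=\kappa=2$.

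Wu and Sun write $[-H,H]$ where we have $J$, and their theorem has $\kappa$ where ours has $\kappa_\star$. These are the two corrections justified in Appendix A. Performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(2V_1^\star(s_1)-V_1^{\pi_t^0}(s_1)-V_1^{\pi_t^1}(s_1)\Big),\qquad \mathrm{Queries}_T=\sum_{t=1}^TZ_t.$$

## 4 A short analysis of PR-LSVI for linear MDPs

### 4.1 Algorithm

We restate PR-LSVI with regularization $\lambda=1$ and cutoffs $\alpha_{\rm U}=\alpha$ and $\alpha_{\rm L}=\alpha/2$. The index $h=0$ refers to the reward, and $h\ge1$ refers to the transitions. For $h\geq1$, let $(s_{t,h},a_{t,h})$ be the $h$-th step of $\tau_t^0$ and let $x_{t,h}=\phi(s_{t,h},a_{t,h})$. Define

$$\Sigma_{t,0}=I+\sum_{i<t}Z_i\,x_{i,0}x_{i,0}^\top,\qquad \Sigma_{t,h}=I+\sum_{i<t}x_{i,h}x_{i,h}^\top .$$

The noise scales are $\sigma_0=\sigma_{\rm r}$ and $\sigma_h=\sigma_{\rm P}$ for $h\ge1$. The three regimes of the original truncation rule are described by the single weight

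$$\rho_{t,h}(s,a)=\rho\big(\Sigma_{t,h}^{-1/2}\phi(s,a)\big),\qquad \rho(x)=\min\big\{1,(2-2\|x\|/\alpha)_+\big\}.$$

**Algorithm 1 (PR-LSVI; Wu and Sun, 2024).** Start with any policy $\pi_0$. In round $t$:

1. Draw $z_t=(z_{t,0},\dots,z_{t,H-1})\sim\mathcal N(0,I_{dH})$. Each estimate $\hat\theta_{t,h}$ below is perturbed to $\bar\theta_{t,h}=\hat\theta_{t,h}+\sigma_h\Sigma_{t,h}^{-1/2}z_{t,h}$. Set $\bar\theta_{t,H}=0$.
2. Compute $\hat\theta_{t,0}\in\arg\max_{\theta\in\Theta_B}\sum_{i<t}Z_i\log\Phi(o_i\,x_{i,0}^\top\theta)$.
3. For $h=H,\dots,1$, compute $\hat\theta_{t,h}=\Sigma_{t,h}^{-1}\sum_{i<t}x_{i,h}\bar V_{t,h+1}(s_{i,h+1})$ if $h<H$, and set
$$\bar Q_{t,h}=\phi^\top\bar\theta_{t,0}+\rho_{t,h}\,\phi^\top\bar\theta_{t,h}+(1-\rho_{t,h})(H-h),\qquad \bar V_{t,h}(s)=\max_a\bar Q_{t,h}(s,a).$$
4. Let $\pi_t$ be greedy for $\bar Q_t$. Run $\pi_t^0=\pi_t$ and $\pi_t^1=\pi_{t-1}$.
5. Query if $\mathbb E|x_{t,0}^\top(\theta-\theta')|>\epsilon$, where the expectation is over independent $\theta,\theta'\sim\mathcal N(\hat\theta_{t,0},\sigma_{\rm r}^2\Sigma_{t,0}^{-1})$.

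### 4.2 Analysis

The exact parameter values and the proof are in Appendix B. As in Table 1 of Wu and Sun, all three parameters carry logarithmic factors.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\gamma=\sqrt{\kappa_\star+B^2}$, $\epsilon>0$ and $\delta\in(0,1)$. Run Algorithm 1 with $\sigma_{\rm r}=\tilde\Theta(\gamma\sqrt d)$, $\sigma_{\rm P}=\tilde\Theta(H^{3/2}d^2\gamma)$ and $\alpha^{-1}=\tilde\Theta(d^{5/2}H^{3/2}\gamma)$. With probability at least $1-\delta$,*

$$\mathrm{Regret}_T=\tilde O\Big(\epsilon Td^{1/2}+\sqrt T\,d^3H^{5/2}\gamma+d^7H^5\gamma^3\Big).$$

*On every run, $\mathrm{Queries}_T=\tilde O(d^2\gamma^2/\epsilon^2)$.*

This implies the original bounds, which have $d^{17/2}H^{11/2}\gamma^3$ as the last regret term and $d^4\gamma^4/\epsilon^2$ queries. Taking $\epsilon=T^{-\beta}$ with $0\le\beta\le1/2$ gives regret $\tilde O(T^{1-\beta})$ with $\tilde O(T^{2\beta})$ queries.

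The proof differs from the original in three ways.

(1) *There is no auxiliary value function.* From $\Delta+y\le W$ and $y_+\le W$ we get

$$\Delta\le14W-(y+13y_+).$$

The bracket has nonnegative mean, because $\mathbb E(g-1)_+>1/13$ for a standard Gaussian $g$. This is our only use of anti-concentration. It replaces the worst-case noise, the conditioned resampling, and the second estimation-error bound that they require.

(2) *Nothing is conditioned on the confidence event.* The regression targets depend on the current noise, so conditioning on their accuracy would change the law of that noise. Our inequality holds pathwise on the confidence event, and the remainder is controlled under the original law.

(3) *One lemma gives both confidence bounds.* It takes the place of the bracketing bound, the conversion between empirical and expected errors, and the self-normalized inequality.

## 5 Conclusion

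The guarantee for PR-LSVI follows from a Chernoff bound over a net, two unrollings of one Bellman identity, and the nonnegativity of the regret. We have not tried to improve the leading factor $d^3H^{5/2}$.

## Appendix A. Two corrections concerning the link function

This appendix is not used in the proof of Theorem 1. Both corrections trace to the reward estimation lemma of Wu and Sun. Its proof squares $|\Phi(u)-\Phi(u')|\ge|u-u'|/\kappa$ without squaring $\kappa$. It also applies this inequality to estimated reward gaps, which can lie outside $[-H,H]$.

Both counterexamples have $H=1$, $d=2$, one state, and two actions with features $(1,0)$ and $(0,1)$. For large $m$, take

$$\Phi(u)=\tfrac12+\tanh(u)/m,\qquad \epsilon=T^{-1/2},\qquad\delta=1/10.$$

Compare the instances $\theta^\star=(1,0)$ and $\theta^\star=(0,1)$. Only pairs of distinct actions are queried, and the two laws of such a label have KL divergence $O(m^{-2})$. For any action sequence, the regrets in the two instances sum to $2T$. So if the two laws of the run are within total variation $1/2$, then in one instance $\mathrm{Regret}_T\ge T$ with probability at least $1/4$.

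*(1) The constant $\kappa_\star$ cannot be replaced by $\kappa$.* Take $B=1$ and $J=[-2,2]$, so that $\kappa=\Theta(m)$. Let $T=\lfloor cm^2\rfloor$ for a small constant $c$. By Pinsker's inequality, the two laws are within total variation $1/2$. With $\gamma^2=\kappa+B^2$, however, the original regret bound is $\tilde O(m^{3/2})=o(T)$.

*(2) The interval $J$ cannot be replaced by $[-H,H]$.* Computed on $[-1,1]$, both $\kappa$ and $\kappa_\star$ are $O(m^2)$. Take $B=m$ and $T=m^8$. Then $\gamma=\Theta(m)$, and the claimed regret is $\tilde O(m^5)=o(T)$.

Let $x=(1,-1)$, and let $S_n$ be the wins of the first action minus its losses after $n$ labels. Suppose $m/4\le n\le m/2$ and $S_n\ne0$. The empirical win frequency then lies outside the range of $\Phi$, so $x^\top\hat\theta_{t,0}=\sqrt2B\operatorname{sign}(S_n)$. The perturbation of this number has variance at most $\sigma_{\rm r}^2/n=\tilde O(B^2/m)$. Hence, with probability $1-o(1)$, the greedy action is the current leader in all such rounds.

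With probability $1-o(1)$, the walk $S_n$ also reaches $|S_n|\ge2$ at some $n\in[m/4,m/2-1]$, unless querying has already stopped. One further label cannot change the leader. After that label, both policies play the leader and no more queries occur. Thus, with probability $1-o(1)$, the run uses at most $m/2$ labels. The laws of the first $\lfloor m/2\rfloor$ labels in the two instances are within total variation $O(m^{-1/2})$, so the laws of the two runs are within $o(1)$. This contradicts the claimed bound.

## Appendix B. Proof of Theorem 1

### B.1 Notations

Let $N=2dHT\gamma(1+1/\bar\kappa)/\delta$, and let $C$ be a large absolute constant.

| Symbol | Value | Role |
|---|---|---|
| $L$ | $C\log N$ | logarithmic factor, at least $100$ |
| $R$ | $\sqrt{dL}$ | radius of the standardized error |
| $\sigma_{\rm r}$ | $\gamma R$ | reward noise |
| $M$ | $3HR\sigma_{\rm r}$ | bound on the value estimates |
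| $\sigma_{\rm P}$ | $dM\sqrt{HL}$ | transition noise |
| $\alpha$ | $1/(R\sigma_{\rm P})$ | cutoff |

Set $\bar V_{t,H+1}=0$. The errors after perturbation are

$$e_{t,0}=\bar\theta_{t,0}-\theta^\star,\qquad e_{t,h}=\bar\theta_{t,h}-\theta[\bar V_{t,h+1}]\quad(1\le h\le H),$$

so $e_{t,H}=0$. For $0\le h<H$, the error before perturbation is $\eta_{t,h}=e_{t,h}-\sigma_h\Sigma_{t,h}^{-1/2}z_{t,h}$. We drop the index $t$ when it is fixed. The definition of $\bar Q$ now reads

$$\bar Q_h=r^\star+\phi^\top e_0+\rho_h\big(\phi^\top e_h+P\bar V_{h+1}\big)+(1-\rho_h)(H-h).\tag{1}$$

### B.2 Supporting lemma

We use four textbook facts.

- *Ville's inequality.* A nonnegative martingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- *Nets.* A subset of a ball of radius $D$ in $\mathbb R^k$ contains an $\omega$-net of size at most $(1+2D/\omega)^k$.
- *Hoeffding's lemma.* If $|X|\le M$, then $\log\mathbb Ee^{c(X-\mathbb EX)}\le c^2M^2/2$ for all real $c$.
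- *Sub-Gaussian Azuma inequality.* If an adapted sequence has $\mathbb E[X_t\mid\mathcal F_{t-1}]\le0$ and $\mathbb E[e^{X_t^2/K^2}\mid\mathcal F_{t-1}]\le2$, then $\sum_{t\le T}X_t\le O(K\sqrt{T\log(1/\delta)})$ with probability at least $1-\delta$.

Call a number *polynomial* if it is at most $(NL)^c$ for an absolute constant $c$ that does not depend on $C$. All entries of the table are polynomial, and so is $1/\alpha$.

**Lemma 1 (Uniform Chernoff bound).** *Let $U\subset\mathbb R^k$ lie in a ball of polynomial radius. For $\zeta\in U$, let $Y_1(\zeta),\dots,Y_T(\zeta)$ be adapted to a filtration $(\mathcal G_i)$, with $e^{Y_i(\zeta)}$ integrable. Suppose each $Y_i$ has a polynomial Lipschitz constant in $\zeta$. Then, with probability at least $1-\delta/(3H)$, for all $n\le T$ and $\zeta\in U$,*

$$\sum_{i\le n}\Big(Y_i(\zeta)-\log\mathbb E\big[e^{Y_i(\zeta)}\mid\mathcal G_{i-1}\big]\Big)\le\frac{kL}{100}.$$

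*Proof.* Let $D\ge1$ be a polynomial bound on the radius and the Lipschitz constants. For fixed $\zeta$, the exponential of the left side is a nonnegative martingale started at $1$. Apply Ville's inequality at each point of a $1/(DT)$-net of size at most $(3D^2T)^k$. Each summand is $2D$-Lipschitz, so with the stated probability the left side is at most $k\log(3D^2T)+\log(3H/\delta)+2$ on all of $U$. This is $O(k(\log N+\log C))$, which is at most $kL/100$ for large $C$. ∎

### B.3 Statistical upper bounds

**Lemma 2 (Confidence event).** *With probability at least $1-2\delta/3$, for all $t\le T$:*

1. *$\|\eta_{t,0}\|^2_{\Sigma_{t,0}}\le\sigma_{\rm r}^2/2$, and $\|\eta_{t,h}\|^2_{\Sigma_{t,h}}\le\sigma_{\rm P}^2/(2H)$ for $1\le h<H$;*
2. *$\|e_{t,h}\|_{\Sigma_{t,h}}\le R\sigma_h$ for $0\le h\le H$;*
3. *$\|\bar V_{t,h}\|_\infty\le3(H-h+1)R\sigma_{\rm r}\le M$ for $1\le h\le H$.*

*Proof.* A union bound over coordinates gives $\Pr(\|z_{t,h}\|>R-1)\le2de^{-L/8}$. So, with probability at least $1-\delta/3$, we have $\|z_{t,h}\|\le R-1$ for all $t$ and $h$. On this event, claim 1 at any index implies claim 2 at that index. We now apply Lemma 1 once for the reward and once for each $1\le h<H$, at a total further cost of $\delta/3$.

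**Reward.** Write $\Phi=\sin^2\psi$ with $\psi\in[0,\pi/2]$. In the interior of $J$,

$$\psi'=\frac{\Phi'}{2\sqrt{\Phi(1-\Phi)}}\ge\frac1{2\gamma}.$$

Since $\cos c\le1-c^2/3$ for $|c|\le\pi/2$, all $u,u'\in J$ satisfy

$$\sum_{o=\pm1}\sqrt{\Phi(ou)\Phi(ou')}=\cos\big(\psi(u)-\psi(u')\big)\le1-\frac{(u-u')^2}{12\gamma^2}.\tag{2}$$

For $\theta\in\Theta_B$, let

$$Y_i(\theta)=\frac{Z_i}2\log\frac{\Phi(o_i\,x_{i,0}^\top\theta)+T^{-2}}{\Phi(o_i\,x_{i,0}^\top\theta^\star)}.$$

This is $(T^2/\bar\kappa)$-Lipschitz in $\theta$. Let $\mathcal G_{i-1}$ contain everything that precedes the label $o_i$. By (2) and the subadditivity of the square root,

$$\log\mathbb E[e^{Y_i(\theta)}\mid\mathcal G_{i-1}]\le-\frac{Z_i\big(x_{i,0}^\top(\theta-\theta^\star)\big)^2}{12\gamma^2}+\frac2T.$$

The maximum likelihood estimate satisfies $\sum_{i<t}Y_i(\hat\theta_{t,0})\ge0$. Lemma 1 and $\|\eta_{t,0}\|\le2B$ therefore give

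$$\|\eta_{t,0}\|^2_{\Sigma_{t,0}}\le12\gamma^2\Big(\frac{dL}{100}+2\Big)+4B^2\le\frac{\sigma_{\rm r}^2}2.$$

**Transitions.** Fix $1\le h<H$. For $\zeta=(\eta,\theta,\theta',A)\in\mathbb R^{3d}\times\mathbb R^{d\times d}$, and with $\phi=\phi(s,a)$, define

$$V_\zeta(s)=\max_a\Big\{\phi^\top\theta+\rho(A\phi)\,\phi^\top\theta'+\big(1-\rho(A\phi)\big)(H-h-1)\Big\},$$

$$\varepsilon_i(\zeta)=V_\zeta(s_{i,h+1})-PV_\zeta(s_{i,h},a_{i,h}).$$

Let $U$ be the set of $\zeta$ with $\|V_\zeta\|_\infty\le M$ whose four components each have norm at most $D_0=2TR\sigma_{\rm P}$. The function $\rho$ takes values in $[0,1]$ and is $(2/\alpha)$-Lipschitz. So $V_\zeta(s)$ is Lipschitz on $U$ with constant $2+2(D_0+H)/\alpha$, uniformly in $s$. It follows that

$$Y_i(\zeta)=M^{-2}(x_{i,h}^\top\eta)\,\varepsilon_i(\zeta)$$

has a polynomial Lipschitz constant. Given everything that precedes $s_{i,h+1}$, Hoeffding's lemma bounds $\log\mathbb Ee^{Y_i(\zeta)}$ by $(x_{i,h}^\top\eta)^2/(2M^2)$. Lemma 1 with $k\le4d^2$ gives, for all $t$ and all $\zeta\in U$,

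$$\sum_{i<t}(x_{i,h}^\top\eta)\,\varepsilon_i(\zeta)\le\frac12\sum_{i<t}(x_{i,h}^\top\eta)^2+\frac{d^2LM^2}{25}.\tag{3}$$

**Induction.** The rest is deterministic. Fix $t$ and argue downward in $h$. The reward bound gives $|r^\star+\phi^\top e_0|\le1+R\sigma_{\rm r}$, which settles $h=H$.

Suppose the claims hold at $h+1$, and take $\zeta=(\eta_h,\bar\theta_0,\bar\theta_{h+1},\Sigma_{h+1}^{-1/2})$. Then $V_\zeta=\bar V_{h+1}$. The four components have norms at most $(T+\sqrt d)M$, $B+R\sigma_{\rm r}$, $\sqrt dM+R\sigma_{\rm P}$ and $\sqrt d$, so $\zeta\in U$. The least-squares equations give

$$\Sigma_h\eta_h=\sum_{i<t}x_{i,h}\,\varepsilon_i(\zeta)-\theta[\bar V_{h+1}].$$

Take the inner product with $\eta_h$. Using (3) and $|\eta_h^\top\theta[\bar V_{h+1}]|\le(\|\eta_h\|^2+dM^2)/2$, we get

$$\|\eta_h\|_{\Sigma_h}^2\le\frac12\|\eta_h\|^2_{\Sigma_h}+\frac{d^2LM^2}{25}+\frac{dM^2}2.$$

Hence $\|\eta_h\|^2_{\Sigma_h}\le d^2LM^2/2=\sigma_{\rm P}^2/(2H)$, which gives claims 1 and 2 at $h$.

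The weight $\rho_h$ vanishes unless $\|\phi\|_{\Sigma_h^{-1}}\le\alpha$, so $\rho_h|\phi^\top e_h|\le\alpha R\sigma_{\rm P}=1$. By (1),

$$|\bar Q_h|\le2+R\sigma_{\rm r}+\max\{\|\bar V_{h+1}\|_\infty,\,H-h\}\le3(H-h+1)R\sigma_{\rm r}.$$

This is claim 3 at $h$. ∎

### B.4 Bounding regret

Let $\mathcal F_{t}$ be the history of the first $t$ rounds, including the noise. Let $\Delta_t=V_1^\star(s_1)-V_1^{\pi_t}(s_1)$. Define the observed uncertainty of round $t$, and its average over the two trajectories, by

$$w_t=R\sum_{h=0}^{H-1}\sigma_h\|x_{t,h}\|_{\Sigma_{t,h}^{-1}}+2M\sum_{h=1}^{H-1}\big(1-\rho_{t,h}(s_{t,h},a_{t,h})\big),\qquad W_t=\mathbb E[w_t\mid\mathcal F_{t-1},z_t].$$

On every run, $0\le w_t\le3HR\sigma_{\rm P}$.

**Lemma 3 (One-round inequality).** *There are $\mathcal F_{t-1}$-measurable vectors $v_t\in\mathbb R^{dH}$, with $\|v_t\|\le H\sigma_{\rm P}$ on every run, such that on the event of Lemma 2,*

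$$\Delta_t+y_t\le W_t,\qquad\text{where } y_t=v_t^\top z_t-\|v_t\|.$$

*Proof.* Fix $t$. Below, $\mathbb E_\pi$ integrates over a fresh trajectory of $\pi$ with all estimates held fixed, and $\phi_h$ and $\rho_h$ are evaluated at its $h$-th step.

**Along the played policy.** By (1),

$$\bar Q_h-Q_h^{\pi_t}=\phi^\top e_0+\rho_h\phi^\top e_h+(1-\rho_h)(H-h-P\bar V_{h+1})+P(\bar V_{h+1}-V_{h+1}^{\pi_t}).$$

The two middle terms vanish at $h=H$, and $H-h-P\bar V_{h+1}\le2M$. Since $\pi_t$ is greedy, unrolling gives

$$\begin{aligned}\bar V_1(s_1)-V_1^{\pi_t}(s_1)&\le\mathbb E_{\pi_t}\Big[\phi(\tau)^\top e_0+\sum_{h=1}^{H-1}\big(|\phi_h^\top e_h|+2M(1-\rho_h)\big)\Big]\\&\le\mathbb E_{\pi_{t-1}}[\phi(\tau)]^\top e_0+W_t.\end{aligned}\tag{4}$$

The second step writes $\phi(\tau_t^0)=\phi(\tau_t^1)+x_{t,0}$ and uses $|x^\top e_h|\le R\sigma_h\|x\|_{\Sigma_h^{-1}}$.

**Along the optimal policy.** By (1) and $PV_{h+1}^\star\le H-h$,

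$$\bar Q_h-Q_h^\star\ge\phi^\top e_0+\rho_h\phi^\top e_h+\rho_hP(\bar V_{h+1}-V^\star_{h+1}).$$

Also $(\bar V_h-V_h^\star)(s)\ge(\bar Q_h-Q_h^\star)(s,\pi_h^\star(s))$. With $q_0=1$ and $q_h=\rho_1\cdots\rho_h$, unrolling gives

$$\bar V_1(s_1)-V_1^\star(s_1)\ge\mathbb E_{\pi^\star}\sum_{h=1}^H\big(q_{h-1}\phi_h^\top e_0+q_h\phi_h^\top e_h\big).\tag{5}$$

**Conclusion.** Combining (4) and (5), we obtain $\Delta_t+\sum_{h=0}^{H-1}f_h^\top e_h\le W_t$, where

$$f_0=\mathbb E_{\pi^\star}\sum_{h=1}^Hq_{h-1}\phi_h-\mathbb E_{\pi_{t-1}}\phi(\tau),\qquad f_h=\mathbb E_{\pi^\star}[q_h\phi_h]\quad(h\ge1).$$

These vectors are $\mathcal F_{t-1}$-measurable, because the policy $\pi_{t-1}$ and the functions $\rho_h$ are. Stack the blocks $h=0,\dots,H-1$ into

$$v_t=\big(\sigma_h\Sigma_h^{-1/2}f_h\big)_h,\qquad b=\big(\sigma_h^{-1}\Sigma_h^{1/2}\eta_h\big)_h.$$

Claim 1 of Lemma 2 gives $\|b\|\le1$, so $\sum_hf_h^\top e_h=v_t^\top(z_t+b)\ge y_t$. Finally, $\|v_t\|\le(H+1)\sigma_{\rm r}+(H-1)\sigma_{\rm P}\le H\sigma_{\rm P}$. ∎

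**Removing the Gaussian term.** Since $\Delta_t\ge0$ and $W_t\ge0$, Lemma 3 also gives $(y_t)_+\le W_t$. Add $13$ times this inequality to the inequality of the lemma. On the event of Lemma 2, we get

$$\Delta_t\le14w_t+X_t,\qquad X_t=14(W_t-w_t)-y_t-13(y_t)_+.\tag{6}$$

The variables $X_t$ are defined on every run, and we bound their sum without reference to that event. Given $\mathcal F_{t-1}$, the variable $y_t$ has the law of $\|v_t\|(g-1)$ with $g\sim\mathcal N(0,1)$. Since

$$\mathbb E(g-1)_+=\frac{e^{-1/2}}{\sqrt{2\pi}}-\Pr(g>1)=0.0833\ldots>\frac1{13},$$

we have $\mathbb E[X_t\mid\mathcal F_{t-1}]=\|v_t\|\big(1-13\,\mathbb E(g-1)_+\big)\le0$. Moreover $|X_t|\le42HR\sigma_{\rm P}+14|y_t|$, so Azuma's inequality applies with $K=O(HR\sigma_{\rm P})$. With probability at least $1-\delta/3$,

$$\sum_{t=1}^TX_t\le O\big(HR\sigma_{\rm P}\sqrt{LT}\big).\tag{7}$$

**Summing the uncertainty.** We have $\det(\Sigma+xx^\top)=(1+\|x\|^2_{\Sigma^{-1}})\det\Sigma$, and $c\le3\log(1+c)$ for $c\in[0,4]$. Each log-determinant telescopes to at most $d\log(1+4T)\le dL/3$. Therefore

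$$\sum_tZ_t\|x_{t,0}\|^2_{\Sigma_{t,0}^{-1}}\le dL,\qquad\sum_t\|x_{t,h}\|^2_{\Sigma_{t,h}^{-1}}\le dL\quad(h\ge1).\tag{8}$$

The query statistic is the mean absolute value of a centered Gaussian with variance $2\sigma_{\rm r}^2\|x_{t,0}\|^2_{\Sigma_{t,0}^{-1}}$. Hence

$$Z_t=1\iff\sigma_{\rm r}\|x_{t,0}\|_{\Sigma_{t,0}^{-1}}>\frac{\sqrt\pi}2\,\epsilon.\tag{9}$$

By (9), the $h=0$ term of $w_t$ is at most $R\epsilon$ when $Z_t=0$. The other norm terms are summed by the Cauchy–Schwarz inequality and (8). The truncation terms are summed by (8) and $1-\rho(x)\le(2\|x\|/\alpha-1)_+\le\|x\|^2/\alpha^2$. This gives

$$\sum_{t=1}^Tw_t\le R\epsilon T+HR\sigma_{\rm P}\sqrt{dLT}+\frac{2HMdL}{\alpha^2}.\tag{10}$$

**Conclusion.** Since $\pi_t^1=\pi_{t-1}$, we have $\mathrm{Regret}_T\le H+2\sum_{t=1}^T\Delta_t$. Combine (6), (7) and (10), and substitute $M=3dH\gamma L$ and $R\sigma_{\rm P}=1/\alpha=3d^{5/2}H^{3/2}\gamma L^2$. With probability at least $1-\delta$,

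$$\mathrm{Regret}_T=O\Big(\epsilon T\sqrt{dL}+\sqrt T\,d^3H^{5/2}\gamma L^{5/2}+d^7H^5\gamma^3L^6\Big).$$

### B.5 Bounding number of queries

By (9), each query contributes more than $\pi\epsilon^2/(4\sigma_{\rm r}^2)$ to the first sum in (8). On every run, therefore,

$$\mathrm{Queries}_T\le\frac{4\sigma_{\rm r}^2\,dL}{\pi\epsilon^2}\le\frac{2d^2\gamma^2L^2}{\epsilon^2}.$$

This proves Theorem 1. ∎
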